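# Quasi-Periodic Turnpikes in Stochastic Linear-Quadratic Control with Semidefinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Wang and Yong proved a turnpike theorem for the expected optimal pair of a stochastic linear-quadratic problem with positive definite weights, and left the semidefinite case open. We settle that case for time-invariant, mean-square stabilizable systems with a positive definite control weight and arbitrary positive semidefinite state and terminal weights. No detectability is assumed. Every positive semidefinite solution of the differential Riccati equation is shown to approach a quasi-periodic solution, selected by the kernel of the terminal weight. This yields a necessary and sufficient condition for a turnpike in the mean. When the turnpike exists, it is quasi-periodic with at most $\lfloor n/2\rfloor$ frequencies, where $n$ is the state dimension. Without a terminal cost it is a point, determined by the minimal positive semidefinite solution of the algebraic Riccati equation. With a terminal cost it need not be a point: examples with nonnegative costs attain the bound $\lfloor n/2\rfloor$, and every trigonometric polynomial is a linear output of some turnpike.

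**Keywords.** Turnpike property, stochastic linear-quadratic control, Riccati equation, detectability, quasi-periodic solution.

**AMS 2020 Mathematics Subject Classification.** 49N10, 93E20, 34C27, 93E15.

## 1 Introduction

Fix a scalar Brownian motion $W$ on a complete probability space, with augmented natural filtration $\mathbb F$. We study the state equation
$$dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x\in\mathbb R^n,\tag{1.1}$$
and the cost
$$J_T(x;u)=\frac12\mathbb E\Big\{\langle GX(T),X(T)\rangle+\int_0^T\big[\langle QX,X\rangle+\langle Ru,u\rangle+2\langle q,X\rangle\big]dt\Big\}.\tag{1.2}$$
All coefficients are constant. Controls belong to the space $\mathscr U[0,T]$ of square-integrable, $\mathbb F$-progressively measurable processes in $\mathbb R^m$. When $R>0$, an additional running cost $2\langle SX+r,u\rangle$ can be removed by a feedback substitution. This replaces $A,C,Q$ by $A-BR^{-1}S$, $C-DR^{-1}S$, $Q-S^\top R^{-1}S$.

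**Problem (SLQ)$_T$.** Given $x$, minimize $J_T(x;u)$ over $u\in\mathscr U[0,T]$.

We write $(\bar X_T,\bar u_T)$ for the optimal pair and $V_T(x)$ for the value. For a mean-square stabilizable system with $R>0$, $Q>0$ and $G=0$, Sun, Wang and Yong [15] proved that
$$|\mathbb E\bar X_T(t)-x^*|+|\mathbb E\bar u_T(t)-u^*|\le K\big[e^{-\mu t}+e^{-\mu(T-t)}\big],\qquad 0\le t\le T.\tag{1.3}$$
Here $(x^*,u^*)$ minimizes
$$F(P;x,u)=\langle Qx,x\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+\langle P(Cx+Du+\sigma),Cx+Du+\sigma\rangle\tag{1.4}$$
subject to $Ax+Bu+b=0$, and $P$ is the stabilizing solution of the algebraic Riccati equation. They left open what happens under the classical standard condition, which only asks that $Q\ge0$.

For deterministic problems, the exponential turnpike property is treated in [11, 19], and its relation to stabilizability and detectability in [5]. The result of [15] has been strengthened to mean-square estimates [10, 17] and extended to periodic coefficients [18]. Hu, Li, Wang and Xiong [9] allow indefinite weights under a joint coercivity condition. They also note that the standard condition alone does not give a turnpike. These stochastic results rest on convergence of the Riccati flow to its stabilizing solution, which can fail when $Q$ is singular.

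For $C=D=0$, the other possible limits of that flow, including almost periodic ones, were studied by Callier, Winkin and Willems [2, 3, 4] and by Shayman [14]. These are the closest predecessors of our Theorem 4.4. They use the linear Hamiltonian representation of the flow, which is not available with multiplicative noise. For the stochastic equation, the results known to us, such as [1, 7], give sufficient conditions for convergence to an equilibrium.

We assume only stabilizability, $R>0$, $Q\ge0$ and $G\ge0$. Let $\mathcal N$ be the largest subspace of $\ker Q$ invariant under both $A$ and $C$. From $\ker G$ we construct a subspace $L_G^*\subset\mathcal N$ and prove the following.

1. The Riccati solution starting at $G$ approaches a quasi-periodic solution $P^*(\cdot)$. It is the only almost periodic positive semidefinite solution with $\ker P^*(0)=L_G^*$ (Theorem 4.4).
2. A turnpike in the mean exists if and only if $e^{At}z\to0$ for all $z\in L_G^*$. It is then quasi-periodic with at most $\lfloor\dim\mathcal N/2\rfloor$ frequencies, and it minimizes the time average of (1.4) with a moving penalty $P^*$ (Theorem 5.1).
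3. For $G=0$, estimate (1.3) holds for all initial states, with a common point $(x^*,u^*)$, if and only if $A|_{\mathcal N}$ is Hurwitz. One must then use the minimal positive semidefinite Riccati solution in (1.4), which need not be stabilizing (Corollary 5.2).
4. The bound on the number of frequencies is attained, so no static problem can describe the turnpike in general (Theorem 5.6).

The last phenomenon already occurs in the plane. In Example 5.5 the running cost is $\frac12|u|^2$. The turnpike is one point if $G=0$ and another if $G>0$. If $G=\operatorname{diag}(g,0)$, however small $g>0$ is, the turnpike runs around the circle having these two points as a diameter. A moving turnpike is impossible when $C=D=0$ (Proposition 5.4).

Section 2 collects known facts. Section 3 constructs $L_G^*$ and formulates the limit optimization problem. Section 4 treats the Riccati equation, and Section 5 the turnpike property and the examples. Section 6 contains some remarks.

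## 2 Preliminaries

The space $\mathbb S^n$ of symmetric matrices carries the Frobenius inner product. For a subspace $L$, let $\Pi_L$ be the orthogonal projection onto $L^\perp$. Subspaces converge when these projections do. The letter $K$ denotes a constant that may change from line to line.

A function on $\mathbb R$ is *quasi-periodic with at most $k$ frequencies* if it is a continuous function on a torus of dimension at most $k$, evaluated along a one-parameter subgroup. It is then almost periodic in the sense of Bohr. An almost periodic function vanishes identically if it tends to zero at $+\infty$, or if it is nonnegative with mean value zero.

The following hypotheses are in force throughout.

**(H1)** There is a matrix $\Theta_0$ such that $dZ=(A+B\Theta_0)Z\,dt+(C+D\Theta_0)Z\,dW$ is exponentially stable in mean square.

**(H2)** $R>0$, $Q\ge0$ and $G\ge0$.

For $P\ge0$, set
$$\mathcal R(P)=R+D^\top PD,\qquad \Theta(P)=-\mathcal R(P)^{-1}(B^\top P+D^\top PC),$$
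$$\mathcal A(P)=A+B\Theta(P),\qquad \mathcal C(P)=C+D\Theta(P).$$
In terms of the time remaining, the Riccati equation is
$$\dot P=PA+A^\top P+C^\top PC+Q-\Theta(P)^\top\mathcal R(P)\Theta(P).\tag{2.1}$$
A *solution* of (2.1) always means a positive semidefinite one. It is *entire* if it is defined on $\mathbb R$. The next lemma is classical; see [16] and [15, Lemma 2.1].

**Lemma 2.1.** (i) *Equation (2.1) has a unique solution $\Sigma$ on $[0,\infty)$ with $\Sigma(0)=G$.*

(ii) *For (1.1) with $b=\sigma=0$, put $c(s)=\mathbb E\int_0^s[\langle QX,X\rangle+\langle Ru,u\rangle]dt$. If $P$ is a solution on $[\tau-s,\tau]$, then*
$$\langle P(\tau)x,x\rangle=\min_u\big\{c(s)+\mathbb E\langle P(\tau-s)X(s),X(s)\rangle\big\}.\tag{2.2}$$
*The unique minimizer is $u(t)=\Theta(P(\tau-t))X(t)$.*

(iii) *Let $\varphi(0)=0$ and*
$$\dot\varphi=\mathcal A(\Sigma)^\top\varphi+\mathcal C(\Sigma)^\top\Sigma\sigma+\Sigma b+q.\tag{2.3}$$
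*Define*
$$v(P,\varphi)=-\mathcal R(P)^{-1}(B^\top\varphi+D^\top P\sigma),\qquad \kappa(P,\varphi)=\langle P\sigma,\sigma\rangle+2\langle\varphi,b\rangle-\langle\mathcal R(P)v,v\rangle.$$
*The unique optimal control of Problem (SLQ)$_T$ and its adjoint process are*
$$\bar u_T=\Theta(\Sigma)\bar X_T+v(\Sigma,\varphi),\qquad \bar Y_T=\Sigma\bar X_T+\varphi,$$
*with $\Sigma,\varphi$ evaluated at $T-t$. Moreover,*
$$V_T(x)=\tfrac12\langle\Sigma(T)x,x\rangle+\langle\varphi(T),x\rangle+\tfrac12\int_0^T\kappa(\Sigma,\varphi)\,dt.\tag{2.4}$$

By (2.2), the time-$s$ map $\mathcal T_s$ of (2.1) is order preserving and concave. Using the feedback $\Theta_0$ in (2.2) shows that $\Sigma$ is bounded.

For a real linear operator $\Gamma$ on a finite-dimensional space, write $\Gamma=\Gamma_e+\Gamma_r$. Here $\Gamma_e$ acts as $i\operatorname{Im}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$. Both parts are real polynomials in $\Gamma$, the spectrum of $\Gamma_r$ is real, and the closure of $\{e^{t\Gamma_e}\}$ is a torus. The following facts are known; compare [6, 14].

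**Lemma 2.2.** *Let $L$ be a subspace.*

(i) *The limit $L^\infty=\lim_{t\to\infty}e^{t\Gamma_r}L$ exists and is $\Gamma_r$-invariant. The distance between $e^{t\Gamma}L$ and $e^{t\Gamma}L^\infty$ tends to zero.*

(ii) *$L$ is $\Gamma_r$-invariant if and only if $e^{t_j\Gamma}L\to L$ for some $t_j\to\infty$.*

*Proof.* The exterior product of the images under $e^{t\Gamma_r}$ of a basis of $L$ is a finite sum of terms $t^ke^{\lambda t}w_{k,\lambda}$ with $\lambda$ real. Its dominant term determines $L^\infty$. The limit of an orbit is a fixed point, so $L^\infty$ is invariant. The last assertion of (i) follows from compactness of the torus.

If $L$ is invariant, choose $t_j\to\infty$ with $e^{t_j\Gamma_e}\to I$. Conversely, suppose $e^{t_j\Gamma}L\to L$, and pass to a subsequence with $e^{t_j\Gamma_e}\to U$. Then $L=UL^\infty$, and $U$ commutes with $\Gamma_r$. ∎

## 3 Rigid Subspaces and the Limit Optimization Problem

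Let $d\Phi=A\Phi\,dt+C\Phi\,dW$ with $\Phi(0)=I$, and put $C(s)=e^{-As}Ce^{As}$.

**Definition 3.1.** A subspace $L\subset\mathcal N$ is *rigid* if $C(s)L\subset L$ for all $s\in\mathbb R$. A rigid subspace is *recurrent* if it is $A_r$-invariant.

Sums, limits and images under $e^{At}$ of rigid subspaces are rigid. Let $L_G$ be the largest rigid subspace of $\ker G$. Let $[x]$ be the smallest subspace that contains $x$ and is invariant under every $C(s)$.

**Lemma 3.2.** *Let $t>0$.*

(i) *The range of $\mathbb E[\Phi(t)xx^\top\Phi(t)^\top]$ is $e^{At}[x]$. In particular, $\Phi(t)L\subset e^{At}L$ almost surely for rigid $L$.*

(ii) *$Q\Phi(\cdot)x=0$ on $[0,t]$ almost surely if and only if $x\in\mathcal N$.*

(iii) *$\ker\Sigma(t)=e^{-At}L_G$.*

(iv) *If $P$ is an entire solution, then $\ker P(s)=e^{-As}\ker P(0)$ for all $s$. This subspace is rigid, and $\Theta(P(s))$ vanishes on it.*

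*Proof.* The process $\Psi(t)=e^{-At}\Phi(t)$ satisfies $d\Psi=C(t)\Psi\,dW$. Its Wiener chaos expansion gives
$$\mathbb E\langle z,\Psi(t)x\rangle^2=\sum_{k\ge0}\int_{0<s_1<\dots<s_k<t}\langle z,C(s_k)\cdots C(s_1)x\rangle^2\,ds_1\cdots ds_k.$$
The integrands are analytic, so this vanishes exactly when $z\perp[x]$. This proves (i).

If $Q\Phi(\cdot)x=0$ on $[0,t]$, then $Qe^{As}[x]=0$ for all real $s$, by (i) and analyticity. The span of the spaces $e^{As}[x]$ is invariant under $A$ and $C$, so $x\in\mathcal N$. The converse is clear.

By (2.2), $x\in\ker\Sigma(t)$ exactly when the zero control has zero cost. By (i) and (ii), this means $x\in\mathcal N$ and $e^{At}[x]\subset\ker G$, that is, $e^{At}x\in L_G$.

For (iv), apply (iii) with arbitrarily early initial times. The feedback vanishes on the kernel because the kernel is invariant under $C=C(0)$. ∎

For rigid $L$, we measure growth modulo $L$ by
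$$\rho_L(x,t)=\mathbb E\,|\Pi_{e^{At}L}\Phi(t)x|^2.$$
This is a nonnegative quadratic form in $x$ that vanishes on $L$. The Markov property gives
$$\rho_L(x,t+s)=\mathbb E\,\rho_{e^{At}L}(\Phi(t)x,s).\tag{3.1}$$
Define subspaces $L\subset L^b\subset L^+$ by
$$L^b=\{x\in\mathcal N:\rho_L(x,\cdot)\text{ is bounded}\},$$
$$L^+=\{x\in\mathcal N:\rho_L(x,\cdot)\text{ grows at most polynomially}\}.$$

Let $\Lambda H=HA+A^\top H+C^\top HC$ on $\mathbb S^n$, so that $e^{t\Lambda}H=\mathbb E[\Phi(t)^\top H\Phi(t)]$. Put $\mathcal V(L)=\{H\in\mathbb S^n:HL=0\}$. The orthogonal projection onto $\mathcal V(L)$ is $M\mapsto\Pi_LM\Pi_L$. For rigid $L$ and $t\ge0$, Lemma 3.2(i) gives $e^{t\Lambda}\mathcal V(e^{At}L)\subset\mathcal V(L)$. Comparing dimensions,
$$\mathcal V(e^{At}L)=e^{-t\Lambda}\mathcal V(L).\tag{3.2}$$

**Lemma 3.3.** *Let $L$ be recurrent.*

(i) *$\mathcal V(L)$ is $\Lambda_r$-invariant. Up to constant factors,*
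$$\rho_L(x,t)\asymp\max_{H\in\mathcal V(L),\,|H|\le1}\langle e^{t\Lambda_r}H,xx^\top\rangle=\big|\Pi_L\big(e^{t\Lambda_r^*}(xx^\top)\big)\Pi_L\big|.\tag{3.3}$$

(ii) *$L^b$ is rigid and recurrent.*

(iii) *If $L^+\ne L$, then $L^b\ne L$.*

*Proof.* Fix $t_j\to\infty$ with $L_j:=e^{At_j}L\to L$.

(i) By (3.2), $e^{-t_j\Lambda}\mathcal V(L)\to\mathcal V(L)$, so Lemma 2.2(ii) gives the invariance. Hence $\mathcal V(e^{At}L)=e^{-t\Lambda_e}\mathcal V(L)$. Trace and norm are comparable on positive semidefinite matrices, so
$$\rho_L(x,t)\asymp\max_{H\in\mathcal V(e^{At}L),\,|H|\le1}\langle e^{t\Lambda}H,xx^\top\rangle.$$
Since the group $e^{t\Lambda_e}$ is bounded, (3.3) follows.

The matrix on the right of (3.3) is a finite sum $\sum t^ke^{\lambda t}\Pi_LM_{k,\lambda}(x)\Pi_L$, with real $\lambda$ and continuous $M_{k,\lambda}$. This has two consequences. First, for $x\notin L$, we have $\rho_L(x,t)\asymp t^ke^{\lambda t}$ as $t\to\infty$ for some $k,\lambda$. Second, the set
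$$\{(L,x):L\text{ is recurrent and }x\in L^b\}\tag{3.4}$$
is closed, since boundedness means that certain coefficients vanish.

(ii) Let $x\in L^b$, $t>0$ and $z\in e^{At}[x]$. By Lemma 3.2(i), the second moment matrix of $\Phi(t)x$ dominates a positive multiple of $zz^\top$. Thus (3.1) gives
$$e^{At}[x]\subset(e^{At}L)^b.$$
Let $t\to0$ and use the closedness of (3.4). We obtain $[x]\subset L^b$, so $L^b$ is rigid. Taking $t=t_j$ instead, every limit point of $e^{At_j}L^b$ is contained in $L^b$. It has the same dimension, so it equals $L^b$. Lemma 2.2(ii) gives recurrence.

(iii) Take $x\in L^+\setminus L$. We may assume $x\notin L^b$, so $\rho_L(x,t)\asymp t^k$ with $k\ge1$. Put $\xi_j=t_j^{-k/2}\Pi_{L_j}\Phi(t_j)x$. Along a subsequence, $\mathbb E[\xi_j\xi_j^\top]$ converges to a nonzero matrix $\sum_iz_iz_i^\top$ with $z_i\in\mathcal N\cap L^\perp$. By (3.1),
$$\sum_i\rho_L(z_i,s)=\lim_jt_j^{-k}\rho_L(x,t_j+s)\le K,\qquad s\ge0.$$
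Hence every $z_i$ belongs to $L^b$. ∎

We can now define the subspace that selects the turnpike:
$$L_G^\infty=\lim_{t\to\infty}e^{-tA_r}L_G,\qquad L_G^*=(L_G^\infty)^+.\tag{3.5}$$
The space $L_G^\infty$ is a limit point of $e^{-At}L_G$. It is therefore rigid, and it is recurrent by Lemma 2.2(i). Note that $L_G^*$ depends only on $A$, $C$, $\ker Q$ and $\ker G$.

The static problem of [15] is replaced by the following one.

**Problem (O)$_P$.** Given an almost periodic solution $P$ of (2.1), minimize the mean value of
$$s\mapsto F(P(-s);x(s),u(s))$$
over almost periodic pairs satisfying $\dot x=Ax+Bu+b$.

## 4 Asymptotics of the Riccati Equation

We first identify the kernel of every limit point of $\Sigma$, and then show that the kernel determines the limit. The first lemma is a stochastic form of null controllability with vanishing energy, a notion due to Priola and Zabczyk [12].

**Lemma 4.1.** *Let $P$ be a bounded entire solution and let $L\subset\ker P(0)$ be rigid. Then $L^b\subset\ker P(0)$. If $L$ is recurrent, then $L^+\subset\ker P(0)$.*

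*Proof.* Let $x\in L^b$. The variables $\xi_i=\Pi_{e^{Ai}L}\Phi(i)x$, $i\ge1$, are bounded in $L^2$. Let $Z_i$ vanish before time $i$ and solve the equation in (H1) afterwards, with $Z_i(i)=\xi_i$. Then $\|Z_i(s)\|_{L^2}\le Ke^{-\beta(s-i)}$ for $s\ge i$, with $\beta>0$.

Under the control $\Theta_0Z_i$, the homogeneous state starting at $x$ equals $\Phi(s)x$ before time $i$. Afterwards it equals
$$Z_i(s)+\Phi(s)\Phi(i)^{-1}\big(\Phi(i)x-\xi_i\big),$$
and the second term lies in $e^{As}L$.

Now average these controls: put $Z=N^{-1}\sum_{i=1}^NZ_i$ and $u=\Theta_0Z$. The resulting state satisfies $X(s)-Z(s)\in\mathcal N$ for all $s$. For $s\ge N$, this difference lies in $e^{As}L\subset\ker P(-s)$. Also,
$$\|Z(s)\|_{L^2}\le KN^{-1}e^{-\beta(s-N)^+}.$$
Use this control in (2.2) and let $s\to\infty$:
$$\langle P(0)x,x\rangle\le K\int_0^\infty\mathbb E|Z(t)|^2dt\le K/N.$$
Since $N$ is arbitrary, $P(0)x=0$.

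For recurrent $L$, iterate $L\mapsto L^b$. By Lemma 3.3(ii), the iteration stops at a recurrent $\tilde L\subset\ker P(0)$ with $\tilde L^b=\tilde L$. Lemma 3.3(iii) gives $L^+\subset\tilde L^+=\tilde L$. ∎

The reverse inclusion uses an invariant cone argument of the kind familiar from hyperbolic dynamics, applied to second moments. Put $L(t)=e^{-At}L_G^\infty$.

**Lemma 4.2.** *If $t_j\to\infty$, $\Sigma(t_j)\to P$ and $L(t_j)\to L$, then $\ker P=L^+$.*

*Proof.* The subspace $L$ is recurrent. As an $\omega$-limit point of a bounded orbit, $P$ lies on a bounded entire solution. Lemmas 2.2(i) and 3.2(iii) give
$$|\Pi_{\ker\Sigma(t)}-\Pi_{L(t)}|\to0.\tag{4.1}$$
Thus $L\subset\ker P$, and Lemma 4.1 gives $L^+\subset\ker P$. Now fix $x\in\ker P$. By Lemma 3.2(iv), $x\in\mathcal N$.

*Step 1: two seminorms.* Split $\mathbb S^n=\mathcal E_1\oplus\mathcal E_0$ into the spectral subspaces of $\Lambda$ for $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda\le0$. Choose $1<\beta<\alpha$ and a norm $\|\cdot\|$ such that
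$$\|e^\Lambda H\|\ge\alpha\|H\|\ \text{ on }\mathcal E_1,\qquad \|e^\Lambda H\|\le\beta\|H\|\ \text{ on }\mathcal E_0.$$
For recurrent $E$, Lemma 3.3(i) shows that
$$\mathcal V(E)=(\mathcal V(E)\cap\mathcal E_1)\oplus(\mathcal V(E)\cap\mathcal E_0).$$
Both summands depend continuously on $E$, because their dimensions are upper semicontinuous and have a locally constant sum. For $M\in\mathbb S^n$, let
$$p_E(M)=\max\{\langle H,M\rangle:H\in\mathcal V(E)\cap\mathcal E_1,\ \|H\|\le1\},$$
and define $r_E(M)$ in the same way using $\mathcal E_0$. These seminorms depend only on $\Pi_EM\Pi_E$, and their sum is comparable to $|\Pi_EM\Pi_E|$, uniformly in $E$. By (3.2),
$$p_{e^AE}(e^{\Lambda^*}M)\ge\alpha\,p_E(M),\qquad r_{e^AE}(e^{\Lambda^*}M)\le\beta\,r_E(M).\tag{4.2}$$

*Step 2: a cone inequality.* Let $\delta\in(0,1)$ be small. Choose $\tau>0$ so that the quantity in (4.1) is at most $\delta$ for $t\ge\tau$. Let $(X,u)$ be the minimizer in (2.2) for $\Sigma$, with horizon $t_j$ and initial state $x$. Its cost is $\eta_j=\langle\Sigma(t_j)x,x\rangle\to0$.

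For $0\le i\le I:=\lfloor t_j-\tau\rfloor$, put
$$E_i=L(t_j-i),\quad \Pi_i'=\Pi_{\ker\Sigma(t_j-i)},\quad \xi_i=\Pi_i'X(i),\quad M_i=\mathbb E[\xi_i\xi_i^\top].$$
Write $p_i=p_{E_i}(M_i)$ and $r_i=r_{E_i}(M_i)$, and for $i<I$ let $e_i=\mathbb E\int_i^{i+1}|u|^2dt$.

The uncontrolled flow carries $\ker\Sigma(t_j-i)$ into $\ker\Sigma(t_j-i-1)$ in unit time. Therefore
$$\xi_{i+1}=\Pi'_{i+1}\Phi(i+1)\Phi(i)^{-1}\xi_i+\zeta_i,\qquad \mathbb E|\zeta_i|^2\le Ke_i.$$
Taking second moments and using Young's inequality,
$$\big|M_{i+1}-\Pi_{E_{i+1}}(e^{\Lambda^*}M_i)\Pi_{E_{i+1}}\big|\le K\delta|M_i|+K\delta^{-1}e_i.$$
Since $M_i=\Pi_i'M_i\Pi_i'$, we also have $|M_i|\le K(p_i+r_i)$ for small $\delta$. These constants do not depend on $\delta,i,j$. As $E_{i+1}=e^AE_i$, (4.2) yields
$$p_{i+1}-r_{i+1}\ge\alpha p_i-\beta r_i-K\delta(p_i+r_i)-K\delta^{-1}e_i.$$
Fix $\delta$ with $K\delta\le(\alpha-\beta)/2$, and fix $\tau$ accordingly. Then
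$$p_{i+1}-r_{i+1}\ge\frac{\alpha+\beta}{2}(p_i-r_i)-Ke_i.\tag{4.3}$$

*Step 3: passage to the limit.* On $[\tau,\tau+1]$ the matrix $\Sigma$ has constant rank, so $\Pi_{\ker\Sigma}\le K\Sigma$ there. Hence
$$|M_I|\le K\,\mathbb E\langle\Sigma(t_j-I)X(I),X(I)\rangle\le K\eta_j.$$
Also $\sum_ie_i\le K\eta_j$. Since $(\alpha+\beta)/2>1$, iterating (4.3) backwards gives $p_i-r_i\le K\eta_j$ for all $i\le I$.

Fix $i$ and let $j\to\infty$. The control tends to zero, so $X(i)\to\Phi(i)x$ in $L^2$, while $E_i\to e^{Ai}L$. Together with (4.2), this gives
$$\alpha^ip_L(xx^\top)\le\beta^ir_L(xx^\top),\qquad i\ge0.$$
Thus $p_L(xx^\top)=0$. Only $\mathcal V(L)\cap\mathcal E_0$ now contributes to (3.3), so $x\in L^+$. ∎

Call a set of positive semidefinite matrices *invariant* if each of its points $P$ lies on an entire solution $P(\cdot)$, with $P(0)=P$, that stays in the set. The comparison below is in the spirit of contraction in Thompson's metric; see Gaubert and Qu [8].

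**Lemma 4.3.** *Let $\mathscr K$ be a compact invariant set of matrices of constant rank.*

(i) *There are $s_0>0$ and $\delta\in(0,1)$ such that, for all $P\in\mathscr K$ and all $x$, the feedback $\Theta(P(-t))$ has running cost*
$$c(s_0)\ge\delta\langle Px,x\rangle.\tag{4.4}$$

(ii) *Two elements of $\mathscr K$ with the same kernel are equal.*

*Proof.* By compactness and constant rank,
$$K^{-1}\Pi_{\ker P}\le P\le K\Pi_{\ker P},\qquad P\in\mathscr K.\tag{4.5}$$

(i) Suppose $c(s)=0$ for all $s$. Then $u=0$, $x\in\mathcal N$, and $\mathbb E\langle P(-s)\Phi(s)x,\Phi(s)x\rangle$ is constant. By (4.5), $x\in(\ker P)^b$, so $Px=0$ by Lemma 4.1.

Consequently, the increasing open sets $\{c(s)>0\}$ cover the compact set
$$\{(P,x):P\in\mathscr K,\ |x|=1,\ x\perp\ker P\}.$$
This gives (4.4) on that set. Both sides are nonnegative quadratic forms vanishing on $\ker P$, so (4.4) holds for all $x$.

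(ii) Let $P_1,P_2$ have the same kernel. By Lemma 3.2(iv) and (4.5), there is a largest $\lambda\in(0,1]$ such that $P_1(t)\ge\lambda P_2(t)$ for all $t$. Use the optimal control for $P_1$ in (2.2):
$$\begin{aligned}
\langle P_1(t)x,x\rangle&\ge c(s_0)+\lambda\,\mathbb E\langle P_2(t-s_0)X(s_0),X(s_0)\rangle\\
&\ge(1-\lambda)c(s_0)+\lambda\langle P_2(t)x,x\rangle\\
&\ge\lambda\big(1+\delta(1-\lambda)\big)\langle P_2(t)x,x\rangle.
\end{aligned}$$
Maximality forces $\lambda=1$. Exchange the two solutions to conclude. ∎

Let $U(t)=e^{-tA_e}|_{\mathcal N}$, and let $\mathbb T$ be the closure of this group. It is a torus of dimension at most $\lfloor\dim\mathcal N/2\rfloor$.

**Theorem 4.4.** *Assume (H1)–(H2).*

(i) *There is a continuous map $\mathsf P:\mathbb T\to\mathbb S^n$, with values of constant rank, such that $P^*(t)=\mathsf P(U(t))$ is an entire solution and*
$$\lim_{t\to\infty}|\Sigma(t)-P^*(t)|=0,\qquad \ker P^*(0)=L_G^*.$$

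(ii) *The map $P\mapsto\ker P(0)$ is a bijection from the almost periodic solutions of (2.1) onto the recurrent subspaces $L$ with $L^+=L$. A solution is constant exactly when the corresponding subspace is $A$-invariant.*

(iii) *If $L_G^*=L_G$, in particular if $G=0$, the convergence in (i) is exponential.*

*Proof.* (i) Let $\mathscr M$ be the $\omega$-limit set of $(\Sigma(t),U(t))$. It is compact, is invariant under the product flow, and projects onto $\mathbb T$. Since $L(t)=U(t)L_G^\infty$, Lemma 4.2 gives
$$\ker P=(UL_G^\infty)^+,\qquad(P,U)\in\mathscr M.$$
So $\dim\ker P$ is a function of $U$. It is upper semicontinuous by compactness of $\mathscr M$, and constant along orbits by Lemma 3.2(iv). Every orbit is dense in $\mathbb T$, so this function is constant.

Lemma 4.3(ii) now shows that $\mathscr M$ is a graph over $\mathbb T$. Being compact, it is the graph of a continuous map $\mathsf P$. A bounded trajectory approaches its $\omega$-limit set, which proves (i).

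(ii) Let $P$ be an almost periodic solution and apply (i) with $G=P(0)$. The difference $P-P^*$ is almost periodic and tends to zero, so $P=P^*$. Put $L=\ker P(0)$. If $t_j\to\infty$ and $U(t_j)\to I$, constant rank gives $e^{-At_j}L\to L$. Hence $L$ is recurrent, and $L^+=L$ by Lemma 4.1.

Conversely, for such an $L$, the choice $G=\Pi_L$ gives $L_G^*=L$. Injectivity follows from Lemma 4.3(ii), applied to the union of two orbit closures. Finally, $L$ is $A$-invariant exactly when all time translates of $P$ have the same kernel, and hence coincide.

(iii) Now $\Sigma(1)$ and $P^*(1)$ have the same kernel, so
$$\lambda_0P^*(1)\le\Sigma(1)\le\lambda_0^{-1}P^*(1)$$
for some $\lambda_0\in(0,1)$. Apply Lemma 4.3 to $\mathsf P(\mathbb T)$. For $P$ in this set and a unit vector $x\perp\ker P$, put
$$g(\lambda)=\frac{\langle\mathcal T_{s_0}(\lambda P(-s_0))x,x\rangle}{\langle Px,x\rangle},\qquad\lambda>0.$$
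The matrices in this quotient have the same kernel. The function $g$ is concave, and $g(1)=1$. Testing with the feedback for $P$ gives $g(\lambda)\le1+(1-\delta)(\lambda-1)$ for $\lambda\ge1$.

The cost minimized at $\lambda_0$ can be written as
$$(1-\lambda_0)c(s_0)+\lambda_0\big[c(s_0)+\mathbb E\langle P(-s_0)X(s_0),X(s_0)\rangle\big].$$
Thus $g(\lambda_0)\ge\lambda_0$. Equality would require the optimal control for $P$ to have $c(s_0)=0$, contrary to (4.4). By compactness and concavity, there is $\delta'\in(0,1)$, independent of $(P,x)$, with
$$g(\lambda)\ge1-(1-\delta')(1-\lambda),\qquad\lambda_0\le\lambda\le1.$$
Iterating the two bounds gives geometric convergence at the times $1+ks_0$. Lipschitz dependence on initial data covers the intermediate times. For $G=0$, we have $L_G=L_G^*=\mathcal N$. ∎

In particular, $P^*$ depends on $G$ only through $\ker G$. It is the same for all $G\ge0$ exactly when $\{0\}^+=\mathcal N$, that is, when $\mathbb E|\Phi(t)x|^2$ grows at most polynomially for every $x\in\mathcal N$.

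## 5 The Turnpike Property

We say that Problem (SLQ)$_T$ has a *turnpike in the mean* if there are curves $\gamma_T:[0,T]\to\mathbb R^n$, independent of $x$, such that for every $x$,
$$|\mathbb E\bar X_T(t)-\gamma_T(t)|\le\eta_x(t)+\eta_x(T-t),\qquad0\le t\le T<\infty,$$
where $\eta_x(s)\to0$ as $s\to\infty$. This definition prescribes neither a rate nor a shape for the turnpike.

**Theorem 5.1.** *Assume (H1)–(H2), and fix $b,\sigma,q$. A turnpike in the mean exists if and only if*
$$\lim_{t\to\infty}e^{At}z=0\qquad\text{for all }z\in L_G^*.\tag{5.1}$$
*If (5.1) holds, then:*

(i) *Problem (O)$_{P^*}$ has a unique solution $(x^*,u^*)$. It is quasi-periodic with at most $\lfloor\dim\mathcal N/2\rfloor$ frequencies, and it is constant if $P^*$ is constant.*

(ii) *There are a quasi-periodic function $y^*$ and constants $K,\mu>0$ such that, for all $x$ and $0\le t\le T$,*
$$\begin{aligned}
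&|\mathbb E\bar X_T(t)-x^*(t-T)|+|\mathbb E\bar u_T(t)-u^*(t-T)|+|\mathbb E\bar Y_T(t)-y^*(t-T)|\\
&\qquad\le K\big[(1+|x|)e^{-\mu t}+e^{-\mu(T-t)}+\varepsilon(T-t)\big].
\end{aligned}\tag{5.2}$$
*Here $\varepsilon(\tau)=\sup_{s\ge0}e^{-\mu|\tau-s|}|\Sigma(s)-P^*(s)|$ tends to zero. It does so exponentially if $L_G^*=L_G$.*

(iii) *$V_T(x)/T$ converges to half the value of Problem (O)$_{P^*}$.*

Taking $G=0$ answers the question left in [15].

**Corollary 5.2.** *Assume (H1)–(H2) and $G=0$. There is a point $(x^*,u^*)$ for which (1.3) holds for every initial state, with $K$ depending on that state, if and only if $A|_{\mathcal N}$ is Hurwitz. This point is the unique minimizer of $F(P_-;x,u)$ subject to $Ax+Bu+b=0$, where $P_-$ is the minimal positive semidefinite equilibrium of (2.1).*

Indeed, $L_0^*=L_0=\mathcal N$ is $A$-invariant, so $P^*$ is constant. It is minimal because the flow preserves order. Since $\Theta(P_-)$ vanishes on $\mathcal N$, the matrix $P_-$ is not stabilizing unless the uncontrolled system is mean-square stable on $\mathcal N$.

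The proof of Theorem 5.1 needs stability only for the expected state.

**Lemma 5.3.** *Under (5.1), there are $K,\mu>0$ such that $|m(t)|\le Ke^{-2\mu t}|m(0)|$ for the solutions of both*
$$\dot m(t)=\mathcal A(P(-t))m(t),\qquad t\ge0,\quad P\in\mathsf P(\mathbb T),$$
$$\dot m(t)=\mathcal A(\Sigma(\tau-t))m(t),\qquad0\le t\le\tau<\infty.$$

*Proof.* In the first equation, $m=\mathbb EX$, where $X$ is the homogeneous state under the feedback $\Theta(P(-t))$. By (2.2), (4.4) and the Markov property, $\mathbb E\langle P(-t)X(t),X(t)\rangle$ decays exponentially, uniformly in $P$. Jensen's inequality and (4.5) give the same for $|\Pi_{\ker P(-t)}m(t)|$. Lemma 3.2(iv) then gives it for $|\Theta(P(-t))m(t)|$.

By (5.1), the kernels $\ker P^*(s)=e^{-As}L_G^*$ lie in the stable subspace of $A$. By continuity, so do the kernels of all elements of $\mathsf P(\mathbb T)$. The component of $m$ in the complementary spectral subspace is therefore bounded by $K|\Pi_{\ker P(-t)}m|$. The stable component solves a stable linear equation with exponentially decaying forcing. This proves the first estimate.

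For the second, $|\mathcal A(\Sigma(s))-\mathcal A(P^*(s))|$ is as small as we wish for $s\ge\tau_0$. Gronwall's inequality gives the estimate, with a smaller rate, while $\tau-t\ge\tau_0$. The remaining interval has length at most $\tau_0$ and only changes $K$. ∎

*Proof of Theorem 5.1.* Suppose a turnpike in the mean exists, and let $z\in L_G^*$. The difference $m_T$ of the expected optimal states starting at $z$ and at $0$ solves
$$\dot m_T=\mathcal A(\Sigma(T-t))m_T,\qquad m_T(0)=z.$$
Choose $T_j\to\infty$ with $U(T_j)\to I$. Then $\Sigma(T_j-t)\to P^*(-t)$ locally uniformly. Since $\Theta(P^*(-t))e^{At}z=0$, we get $m_{T_j}(t)\to e^{At}z$. Hence $|e^{At}z|\le\eta_z(t)+\eta_0(t)$, which proves (5.1).

Now assume (5.1). The transition matrices of (2.3), with either $\Sigma$ or $P^*$ as coefficient, are the transposes of those in Lemma 5.3. So (2.3) with $P^*$ in place of $\Sigma$ has a unique bounded solution $\varphi^*$ on $\mathbb R$. Likewise, there is a unique bounded pair with
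$$\dot x^*=Ax^*+Bu^*+b,\qquad u^*(s)=\Theta(P^*(-s))x^*(s)+v(P^*(-s),\varphi^*(-s)).\tag{5.3}$$
Put $y^*(s)=P^*(-s)x^*(s)+\varphi^*(-s)$.

The variation of constants integrals defining $\varphi^*$ and $x^*$ converge uniformly with respect to the base point in $\mathbb T$. Thus $x^*,u^*,y^*$ are continuous functions of $U(-s)$. By uniqueness, they are constant if $P^*$ is.

For any pair satisfying $\dot x=Ax+Bu+b$, completing the square gives
$$F(P^*;x,u)+\frac d{ds}\big[\langle P^*x,x\rangle+2\langle\varphi^*,x\rangle\big]=\kappa(P^*,\varphi^*)+\big|\mathcal R(P^*)^{1/2}\big(u-\Theta(P^*)x-v(P^*,\varphi^*)\big)\big|^2,$$
where $P^*,\varphi^*$ are evaluated at $-s$. Take mean values. The value of Problem (O)$_{P^*}$ is the mean of $\kappa(P^*,\varphi^*)$, and an almost periodic pair attains it exactly when it solves (5.3). This proves (i).

Let $w(\tau)=e^{-\mu\tau}+\varepsilon(\tau)$. Then $w(s)\le e^{\mu|s-\tau|}w(\tau)$. Subtracting the equations for $\varphi$ and $\varphi^*$ and using Lemma 5.3,
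$$|\varphi(\tau)-\varphi^*(\tau)|\le Ke^{-2\mu\tau}+K\int_0^\tau e^{-2\mu(\tau-s)}w(s)\,ds\le Kw(\tau).$$
In the same way,
$$\begin{aligned}
|\mathbb E\bar X_T(t)-x^*(t-T)|&\le K(1+|x|)e^{-2\mu t}+K\int_0^te^{-2\mu(t-s)}w(T-s)\,ds\\
&\le K\big[(1+|x|)e^{-\mu t}+w(T-t)\big].
\end{aligned}$$
The formulas for $\bar u_T$ and $\bar Y_T$ now give (5.2), and Theorem 4.4 gives the assertions about $\varepsilon$. In particular, a turnpike in the mean exists.

Finally, $\Sigma$ and $\varphi$ are bounded, and $\kappa(\Sigma,\varphi)-\kappa(P^*,\varphi^*)\to0$. So (iii) follows from (2.4). ∎

Write $\sigma^*=Cx^*+Du^*+\sigma$. Differentiating $y^*$ and using (5.3), we obtain
$$\begin{cases}
\dot y^*+A^\top y^*+Qx^*+q+C^\top P^*(-s)\sigma^*=0,\\
B^\top y^*+Ru^*+D^\top P^*(-s)\sigma^*=0.
\end{cases}\tag{5.4}$$
Conversely, by convexity, an admissible pair that satisfies (5.4) with a bounded $y^*$ solves Problem (O)$_{P^*}$. We can now decide when the turnpike is static.

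**Proposition 5.4.** *Assume (H1)–(H2) and (5.1). The triple $(x^*,u^*,y^*)$ is constant for every choice of $(b,\sigma,q)$ if and only if $AL_G^*\subset L_G^*$. This is always the case when $C=D=0$.*

*Proof.* Sufficiency follows from Theorems 4.4(ii) and 5.1.

We next show that $P^*$ is constant whenever $C^\top P^*$ and $D^\top P^*$ are. The bounded function $\Delta=\dot P^*$ solves
$$\dot\Delta=\Delta\mathcal A(P^*)+\mathcal A(P^*)^\top\Delta+\mathcal C(P^*)^\top\Delta\,\mathcal C(P^*),$$
and in that case the last term vanishes. Lemma 5.3 gives $|\Delta(\tau)|\le Ke^{-4\mu t}|\Delta(\tau-t)|$ for all $t\ge0$, so $\Delta=0$. This also proves the assertion about $C=D=0$.

Suppose now that $P^*$ is not constant. Choose $\zeta$ such that $(C^\top P^*\zeta,D^\top P^*\zeta)$ is not constant. Let $\bar P$ be the mean value of $P^*$, and put
$$u_0=-R^{-1}D^\top\bar P\zeta,\qquad b=-Bu_0,\qquad\sigma=\zeta-Du_0,\qquad q=-C^\top\bar P\zeta.$$
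Then $(0,u_0)$ minimizes the convex function $F(\bar P;x,u)$ subject to $Ax+Bu+b=0$, with multiplier zero.

If $(x^*,u^*,y^*)$ were constant, averaging (5.4) would make $(x^*,u^*)$ a minimizer too. The function would then be constant on the segment between the two minimizers, so $\langle\bar P(\sigma^*-\zeta),\sigma^*-\zeta\rangle=0$. Hence $P^*(s)\sigma^*=P^*(s)\zeta$ for all $s$. By (5.4), this contradicts the choice of $\zeta$. ∎

**Example 5.5.** Identify $\mathbb R^2$ with $\mathbb C$. For real $\omega\ne0$ and complex $\sigma\ne0$, consider
$$dX=[(-1+i\omega)X+u]\,dt+(2X+\sigma)\,dW,$$
$$J_T=\frac12\mathbb E\Big[\langle GX(T),X(T)\rangle+\int_0^T|u|^2dt\Big].$$
The feedback $\Theta_0=-2I$ verifies (H1). Here $\mathcal N=\mathbb R^2$, every subspace is rigid and recurrent, and $\rho_L(x,t)=e^{2t}|\Pi_Lx|^2$. Thus $L_G^*=L_G=\ker G$. Since $A$ is Hurwitz, every $G\ge0$ has an exponential turnpike.

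The Riccati equation is $\dot P=PA+A^\top P+4P-P^2$. Direct substitution and Theorem 4.4(ii) identify $P^*$. With $a=-2\sigma/(9+\omega^2)$ and $\nu=|\sigma|^2(1+\omega^2)/(9+\omega^2)$, the results are as follows.

| Terminal weight | $P^*(-s)z$ | $x^*(s)$ | $\lim V_T/T$ |
|---|---|---|---|
| $G=0$ | $0$ | $0$ | $0$ |
| $G=\operatorname{diag}(g,0)$, $g>0$ | $z+e^{2i\omega s}\bar z$ | $a+\bar a\,e^{2i\omega s}$ | $\nu/2$ |
| $G>0$ | $2z$ | $2a$ | $\nu$ |

To check the middle row, note that $u^*=-y^*$, so the state equation and (5.4) read
$$\dot x=(-1+i\omega)x-y,\qquad\dot y=(1+i\omega)y-2P^*(-s)(2x+\sigma).$$
For the stated $x^*$, the first equation gives
$$y^*=(-1+i\omega)a-(1+i\omega)\bar a\,e^{2i\omega s}.$$
The second then reduces to $-(1+\omega^2)a=2(4a+\sigma)$, which is the definition of $a$. The mean of $F$ is $2(1+\omega^2)|a|^2+|4a+\sigma|^2=\nu$. The other rows follow from the same equations with constant $x,y$.

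Thus an arbitrarily small terminal weight changes both the turnpike and the long-run average cost.

**Theorem 5.6.** *Among problems satisfying (H1)–(H2), with $Q=0$ and $q=0$, whose turnpike in the mean is approached exponentially:*

(i) *for every $n\ge2$, there is one in dimension $n$ whose turnpike has $\lfloor n/2\rfloor$ rationally independent frequencies;*

(ii) *for every real trigonometric polynomial $h$, with arbitrary real frequencies, there are one in a suitable dimension and a vector $\ell$ such that $\langle\ell,x^*(s)\rangle=h(s)$ for all $s$.*

*Proof.* A direct sum of problems, driven by the same Brownian motion, decouples. We use copies of the middle row of Example 5.5. We also use the scalar problem $dX=(-X+u+b)\,dt$ with cost $\frac12\mathbb E\int_0^T u^2dt$, whose turnpike is $b$.

For (i), take $\lfloor n/2\rfloor$ planar copies with rationally independent $\omega_j$, and add the scalar problem if $n$ is odd.

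For (ii), write $h(s)=h_0+\sum_j\operatorname{Re}(h_je^{2i\omega_js})$ with $\omega_j\ne0$ and $h_j\neq0$. Choose $\sigma_j$ so that $\bar a_j=h_j$, and take $b=h_0-\sum_j\operatorname{Re}a_j$. The scalar coordinate plus the real parts of the planar coordinates then equals $h$. ∎

The last example shows that $\varepsilon$ cannot be omitted from (5.2).

**Example 5.7.** Let $n=m=1$, $A=-1$, $C=\sqrt2$, $B=R=G=\sigma=1$ and $D=Q=b=q=0$. Then
$$\Sigma(t)=\frac1{1+t},\qquad\varphi(t)=\frac{\sqrt2\,(1-e^{-t})}{1+t}.$$
So $P^*=0$, condition (5.1) holds, and $x^*=0$. The expected state solves $\dot m=-[1+\Sigma(T-t)]m-\varphi(T-t)$. Variation of constants gives $\mathbb E\bar X_T(T/2)\sim-2\sqrt2/T$.

## 6 Concluding Remarks

The idea of [15], that the diffusion enters the limit problem as a Riccati penalty, remains valid under the standard condition. However, the penalty need be neither stabilizing nor constant. Multiplicative noise allows an unobserved mode to decay in the mean while growing in mean square. The decay permits a turnpike, and the growth lets the terminal weight influence the whole horizon.

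Our conclusions concern expectations, as in [15], and do not extend to mean-square estimates. In Example 5.5 with singular $G$, optimal states whose initial values differ by $z\in\ker\Sigma(T)$ differ by $\Phi(t)z$, and $\mathbb E|\Phi(t)z|^2=e^{2t}|z|^2$. For pathwise and distributional turnpike notions in discrete time, see [13].

Moving turnpikes also require structure in the noise. If the matrices $C(s)$ act irreducibly on $\mathcal N$, the only rigid subspaces are $\{0\}$ and $\mathcal N$. Theorem 4.4 then leaves at most two Riccati limits, both constant.
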